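# Inferring Graphs from Noisy Cascades with an Unknown Monotone Link

Claude

*Autonomous unpublished manuscript*

## Abstract

In a generalized linear cascade, a node becomes contagious with probability $f(\theta\cdot x)$, where $x$ records which nodes are contagious and $\theta$ holds the weights of the incoming edges. We give a polynomial-time inference algorithm which requires the link $f$ only to be nondecreasing. The link may be unknown and discontinuous, and the weights may be arbitrary reals. In place of a restricted eigenvalue condition we assume noise: given the past, the node states are independent and take each value with probability at least $\sigma$. This holds along a single trajectory, from any initial state, of any network whose nodes update independently with transition probabilities in $[\sigma,1-\sigma]$.

For a node with at most $s$ parents among $m$ candidates, we estimate the vector of *influences*, the average effects of the candidates on its infection probability, within $\ell_2$-error $\varepsilon$. We use $O(s\log m)$ measurements for fixed $\sigma$ and $\varepsilon$, and $s\log m\cdot\mathrm{poly}(\log s,1/\sigma,1/\varepsilon)$ in general. For small $\varepsilon$ and $s/m$, we show that $\Omega(\varepsilon^{-2}s\log\frac ms)$ are necessary. Under our noise assumption, the result covers the linear threshold model, a case left open by Pouget-Abadie and Horel.

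## 1 Introduction

When a behavior spreads over a graph, it is often easy to record who adopts it and when, but hard to see the edges along which it travels. The *Network Inference* problem is to reconstruct these edges, and their strengths, from such records. It can be solved one node at a time, so we fix a node with at most $s$ parents among $m$ candidates.

Pouget-Abadie and Horel (2015) cast this problem as sparse recovery in a generalized linear model with link $f$. They showed that $\ell_1$-regularized maximum likelihood has error of order $\sqrt{s\log m/n}$ after $n$ measurements. Their theorem needs $f$ to be known, and $\log f$ and $\log(1-f)$ to be concave with bounded derivatives. It also assumes a restricted eigenvalue condition on the data. The linear threshold model, whose link is a step function, falls outside this theory, and they asked for guarantees in that case.

An experimenter who does not know the graph seldom knows the link. We therefore ask whether $s\log m$ measurements still suffice, in polynomial time, when all we know is that *more exposure makes adoption more likely*.

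There are three obstacles. With $f$ unknown, there is no concave likelihood to maximize. A threshold rule may need integer weights of size $s^{\Omega(s)}$ (Håstad, 1994), so bounds in terms of norms or margins can be exponential. Finally, a single trajectory need not come near equilibrium while it is observed.

We show that the answer is yes when the dynamics are noisy. Our contributions are as follows.

- For every unknown nondecreasing link and all $s$-sparse weights, we estimate the influence vector in $\ell_2$ from $O(s\log m)$ dependent measurements, at fixed noise level and accuracy. At the cost of a factor $\mathrm{polylog}(s)$, the dependence on both parameters is polynomial.
- We deduce recovery of the influential edges and, when no single weight dominates, of the direction of $\theta$.
- For Lipschitz links, we allow any number of additional weak parents of bounded total weight.
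- We give a lower bound which matches at fixed noise level and small fixed accuracy when $s\le m^{0.99}$.

Our theorem does not contain that of Pouget-Abadie and Horel. The noise assumption excludes the later steps of cascades in which nodes become immune, and our exponent of $1/\varepsilon$ is large.

Section 2 presents the model, Section 3 the guarantees and the algorithm, and Section 4 the lower bound. Proofs are in the Appendix.

**Related Work.** Netrapalli and Sanghavi (2012), Abrahao et al. (2013), Daneshmand et al. (2014) and Zhang et al. (2021) bound the sample complexity of specific, known cascade models. Vojnovic and Zhou (2022) and Du et al. (2025) treat the voter model. For a single trajectory, Hall et al. (2019) assume a known smooth link, and Gao and Raskutti (2021) an unknown Lipschitz one.

For i.i.d. Gaussian measurements, Plan and Vershynin (2013) recover $\theta$ under an unknown link. Ai et al. (2014) allow i.i.d. symmetric sub-Gaussian entries, with the sign link or a smooth link, up to an error floor governed by $\|\theta\|_\infty$. For general designs, Kalai (2004), Kakade et al. (2011) and Klivans and Meka (2017) need a Lipschitz link and bounded weights. Long and Servedio (2006) learn sparse threshold functions under unconcentrated distributions, with exponential dependence on $1/\varepsilon$. Chandrasekaran et al. (2025) handle very large weights for a known sigmoidal link, using $\tilde O(m/\varepsilon^2)$ i.i.d. samples.

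Several of our ingredients come from earlier work.

- Refining a predictor on its level sets follows Kalai (2004) and Globus-Harris et al. (2023).
- Our basic forecasts use defensive forecasting (Vovk et al., 2005; see also Gupta et al., 2022).
- The separation of large and small weights follows Servedio (2007).
- Outlier removal for threshold functions goes back to Blum et al. (1998), and our determinant argument to Awerbuch and Kleinberg (2008).
- Peeling off nearly dependent coordinates appears in Kelner et al. (2023). We bound their number by a version of an argument of Odlyzko (1988).

The main new step is Lemma 3: for any monotone link, an inaccurate forecast can either be improved, or the spread of $\theta\cdot x$ can be shrunk geometrically by discarding few measurements. All steps are carried out online, which is what permits dependent data at a cost linear in $s$.

## 2 Model

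### 2.1 Noisy Monotone Cascades

Let $m\ge2$ and $1\le s\le m$. We observe measurements $(x_t,y_t)\in\{0,1\}^m\times\{0,1\}$ for $t=1,\dots,n$, adapted to a filtration $(\mathcal F_t)$. The vector $x_t$ indicates which candidates are contagious, and $y_t$ whether our node becomes contagious next.

For $\sigma\in(0,\frac12]$, a *$\sigma$-product law* on $\{0,1\}^m$ has independent coordinates with means in $[\sigma,1-\sigma]$. We make two assumptions.

**(M)** $\mathbb E[y_t\mid\mathcal F_{t-1},x_t]=g(x_t)$, where $g(x)=f(\theta\cdot x)$, $\theta\in\mathbb R^m$, and $f:\mathbb R\to[0,1]$ is nondecreasing.

**(N)** The law of $x_t$ given $\mathcal F_{t-1}$ is a $\sigma$-product law.

We write $\mathbb E_t$ for expectation under this conditional law. The laws are unknown, and they may depend arbitrarily on the past and on hidden variables in the filtration. In particular, the observed coordinates can be strongly correlated with each other and across time.

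### 2.2 Examples

**A single trajectory.** Let $X^0,X^1,\dots$ be a process in which nodes update independently given the previous state, with all transition probabilities in $[\sigma,1-\sigma]$. Suppose that node $j$, when not contagious, becomes so with probability $f(\theta\cdot X_{-j})$. Examples are the noisy threshold model, $f(z)=\sigma+(1-2\sigma)\mathbf 1\{z>z_0\}$, and the noisy voter model, $f(z)=\sigma+(1-2\sigma)z$ on $[0,1]$.

Let $k_t\ge1$ be the $t$-th positive time at which $j$ is not contagious, and set $(x_t,y_t)=(X_{-j}^{k_t},X_j^{k_t+1})$. Let $\mathcal F_{t-1}$ be generated by $X^0,\dots,X^{k_t-1}$ and $X^{k_t}_j$. Then (M) and (N) hold for any $X^0$. By a Chernoff bound, $O(n/\sigma)$ steps give $n$ measurements with probability at least $1-e^{-n/4}$.

**Cascades with random sources.** Suppose that, given a hidden topic and the earlier cascades, the sources of each cascade follow a $\sigma$-product law. Each cascade in which our node is not a source gives one measurement, namely its first step. Here $f$ may take the values $0$ and $1$. This includes independent cascades, logistic cascades, fixed thresholds, and thresholds redrawn from an unknown distribution.

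### 2.3 Influence Estimation

Since $f$ is arbitrary, $\theta$ is not identifiable. We measure an edge by its effect instead. For a function $h$ on $\{0,1\}^m$, let $\partial_ih(x)=h(x^{i\to1})-h(x^{i\to0})$, where $x^{i\to v}$ is $x$ with coordinate $i$ set to $v$.

**Definition 1.** The *influence vector* $a\in\mathbb R^m$ is given by
$$a_i=\frac1n\sum_{t=1}^n\mathbb E_t[\partial_ig].$$

By (M) and (N), $a_i\ne0$ exactly when $g$ depends on coordinate $i$, and $a_i$ then has the sign of $\theta_i$. In the noisy voter model, $a=(1-2\sigma)\theta$. In general $a$ depends on the trajectory.

Our algorithm builds forecast functions $p_t:\{0,1\}^m\to[0,1]$, each from the first $t-1$ measurements. It then outputs
$$\tilde a_i=\frac1n\sum_t\partial_ip_t(x_t),\qquad \hat a_i=\operatorname{sign}(\tilde a_i)\,(|\tilde a_i|-\zeta)_+,\tag{1}$$
for a level $\zeta$ specified below.

## 3 Results

### 3.1 Main Theorem

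**Theorem 1.** *There are an absolute constant $C$ and a deterministic algorithm, given $s,\sigma,\varepsilon,\delta$ and the measurements, with the following property. Assume (M), (N) and $\|\theta\|_0\le s$. Let $\varepsilon,\delta\in(0,\frac12]$ and*
$$n\ \ge\ s\log\frac m\delta\cdot\min\left\{\Big(\frac{\log 2s}{\sigma\varepsilon}\Big)^{C},\ \exp\big((\sigma\varepsilon)^{-C}\big)\right\}.\tag{2}$$
*Then the algorithm runs in time polynomial in $m$ and $n$, and with probability at least $1-\delta$,*
$$\frac1n\sum_t\mathbb E_t(p_t-g)^2\le\varepsilon^2\qquad\text{and}\qquad\|\hat a-a\|_2\le\varepsilon .$$

By a union bound, the same trajectory serves all nodes of a network, with only a constant-factor increase in (2).

**Parameters.** The following are defined in order, with $C_0\ge 1$ a large absolute constant:
$$\xi=\frac{\sigma\varepsilon^2}{96},\quad b=\Big\lceil\frac{16}\xi\Big\rceil,\quad\kappa=\frac{\xi}{2b},\quad\gamma=\frac\kappa{16},\quad K=\Big\lceil\frac{C_0}{\sigma\gamma^2}\Big\rceil,$$
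$$W=4(K+1)!\,\lceil\sqrt{Ks}\rceil,\quad R=2+\Big\lceil\frac{32}\xi\log\frac{32W}\kappa\Big\rceil,\quad\mu=\frac\gamma R,\quad\tau=\frac{\gamma^3}{R^2}.$$
The construction of Section 3.3 also uses
$$J=\Big\lceil\frac1\sigma\log\frac{32}\mu\Big\rceil,\quad\eta=\frac1{8J},\quad N=\Big(\frac{2K}\eta\Big)^2,\quad d=1+J(N+1),$$
$$Q=1+\lceil d\log_2(dW)\rceil,\quad\beta=\frac{8dQ}\mu,\quad T=2(m+2+dQ),\quad U=\lceil2/\tau\rceil\, bR.$$
Finally, set
$$\Lambda=\log\frac{5UT}\delta,\quad\Delta=3\sqrt{n\Lambda},\quad\zeta=\sqrt{\frac{2\Lambda}n},\quad G=\min\Big\{2W,\ \frac{18\beta dQK}{\eta\mu}\sqrt s\Big\}.$$

Call a quantity *moderate* if it is at most a fixed power of $\log(2s)/(\sigma\varepsilon)$. The quantities $1/\gamma$, $K$, $\log W$, $R$, $1/\mu$, $1/\tau$, $d$, $Q$, $\beta$ and $U$ are all moderate. We will check that (2) implies
$$n\ge\Big(\frac{\log2s}{\sigma\varepsilon}\Big)^{C_1}\Lambda,\qquad n\ge\frac{512\,s\Lambda}{\varepsilon^4},\qquad\Delta G\le2^{-11}\xi\kappa n,\tag{3}$$
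where $C_1$ is a sufficiently large absolute constant.

The proof rests on three lemmas. The first replaces $\theta$ by an equivalent vector, and is used only in the analysis.

**Lemma 1.** *One can change $\theta$ and the nondecreasing link $f$, without changing $g$, so that:*

1. *outside a set of at most $K$ coordinates, $\theta$ has $\ell_1$-norm at most $2\sqrt{Ks}$;*
2. $\|\theta\|_1\le W$;
3. *for each interval $I$ of length $1$ there is $\pi_I\in[0,1]$ such that $\mathbb E\big[|g-\pi_I|\mathbf 1\{\theta\cdot x\in I\}\big]\le\gamma$ under every $\sigma$-product law.*

With this $\theta$, write $u_t=\theta\cdot x_t$ and $g_t=g(x_t)$.

The algorithm consists of $U$ copies of a routine that we call a *unit*. At time $t$, a unit receives $x_t$, a forecast $p_t\in[0,1]$ and a weight $\omega_t\in[0,1]$. The last two are functions of $x_t$ and the earlier measurements. Before seeing $y_t$, the unit does one of two things:

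- it *skips*, and sets $q_t=p_t$ and $e_t=1$; or
- it is *active*, chooses a new forecast $q_t\in[0,1]$, and sets $e_t=|q_t-p_t|$.

**Lemma 2.** *Assume (3). With probability at least $1-2\delta/5$, every unit, constructed as in Section 3.3, satisfies:*

*(a) $\sum_{\rm skipped}\omega_t\le\mu n$;*

*(b) $\big|\sum_{\rm active}\omega_t(g_t-q_t)\big|\le\Delta$ and $\big|\sum_{\rm active}\omega_te_t(q_t-p_t)(g_t-q_t)\big|\le\Delta$;*

*(c) for all $|c|\le W$, with $D=\sum_t\omega_t|u_t-c|$,*
$$\Big|\sum_{\rm active}\omega_t(g_t-q_t)(u_t-c)\Big|\le\Delta G\Big(1+\frac Dn\Big).$$

A *stage* turns forecasts $p_t$ into forecasts $p'_t$ as follows. Partition $[0,1]$ into $b$ bins of length $1/b$, and give each bin a chain of $R$ units. All of them receive the same forecast $p_t$. Unit $r\in\{0,\dots,R-1\}$ of a chain receives the weight $\omega^r_t$, where
$$\omega^0_t=\mathbf 1\{p_t\text{ lies in the bin}\},\qquad\omega^{r+1}_t=\omega^r_t(1-e^r_t).$$
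Using the chain of the bin that contains $p_t$, the stage outputs the convex combination
$$p'_t=\sum_{r<R}\omega_t^re_t^rq_t^r+\omega_t^Rp_t.\tag{4}$$

The algorithm starts from the constant forecast $\frac12$ and composes $\lceil2/\tau\rceil$ stages. The function $p_t(x)$ in (1) is the final forecast it would issue at time $t$ if $x_t$ were $x$.

**Lemma 3.** *Assume (3), and let $\Phi(p)=\sum_t(p_t-g_t)^2$. With probability at least $1-3\delta/5$, every stage satisfies $\Phi(p')\le\Phi(p)+\tau n/2$, and*
$$\Phi(p)>\xi n\ \Longrightarrow\ \Phi(p')\le\Phi(p)-\tau n/2 .$$

The idea is the following. If $g$ varies within a bin, monotonicity forces the residual $g_t-p_t$ to correlate with $u_t$, in proportion to the spread of $u_t$. A unit removes this correlation, so it must skip or move measurements that carry a fixed share of the spread. If it moves many forecasts, the squared error falls. Otherwise the next unit sees almost the same measurements with a smaller spread. By Lemma 1, this cannot happen $R$ times.

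We now turn to the edges.

**Corollary 1.** *On the event of Theorem 1, let $\alpha>0$ and $\hat S=\{i:|\hat a_i|>\alpha/2\}$. The indices $i\notin\hat S$ with $|a_i|\ge\alpha$, together with the indices $i\in\hat S$ with $a_i=0$, number at most $4\varepsilon^2/\alpha^2$.*

Indeed, each such index contributes at least $\alpha^2/4$ to $\|\hat a-a\|_2^2$. Three cases are worth noting, all for fixed $\sigma$.

- If the parents have influence of order $1/\sqrt s$, as under a balanced majority rule, then $O(s\log m)$ measurements leave at most $s/100$ errors.
- If their influences are at least $1/\mathrm{poly}(s)$ in absolute value, then $\mathrm{poly}(s)\log m$ measurements give exact recovery.
- In the noisy threshold model with $\sigma<\frac12$, every nonzero influence is at least $(1-2\sigma)\sigma^{s-1}$ in absolute value. For bounded $s$, a trajectory of length $O(\log m)$ therefore reveals all edges on which the update rules depend.

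When no single weight dominates, the influences determine the weights.

**Proposition 1.** *Scale the original vector $\theta$ so that $\|\theta\|_2=1$, and let $\rho=\|\theta\|_\infty$. On the event of Theorem 1, if $\hat a\neq0$, then for an absolute constant $C'$,*
$$\Big\|\frac{\hat a}{\|\hat a\|_2}-\theta\Big\|_2\le\frac{2(\varepsilon+C'\rho^{1/5}/\sigma)}{\|\hat a\|_2}.$$

For $s$ weights of comparable size, $\rho=O(1/\sqrt s)$. This is a one-bit compressed sensing guarantee for dependent binary measurements and an arbitrary monotone link. For the sign link and i.i.d. symmetric entries, Ai et al. (2014) have the smaller floor $\rho^{1/4}$.

### 3.2 Approximate Sparsity

A discontinuous link can let very weak parents decide ties among the strong ones, so small weights need not be negligible. For Lipschitz links, weak parents can be accommodated with no additional error term. Let $\theta_{\lfloor s\rfloor}$ keep the $s$ entries of $\theta$ that are largest in absolute value.

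**Theorem 2.** *Theorem 1 remains true if the condition $\|\theta\|_0\le s$ is replaced by the following: $f$ is $1$-Lipschitz and $\|\theta-\theta_{\lfloor s\rfloor}\|_1\le\sqrt s$.*

The $s$ largest weights are still unrestricted, and the link is still unknown.

### 3.3 Doing Without the Restricted Eigenvalue Condition

A unit sees a reweighted subset of the measurements, selected by earlier forecasts. This subset can be degenerate even under (N). The unit therefore finds the few coordinates responsible and changes basis on them.

**Step 1: find the degenerate coordinates.** Skip all measurements until their total weight reaches $\mu n/4$. Let $\nu$ be the weighted empirical distribution of these $x_t$. We seek a set $H\subseteq\{1,\dots,m\}$ such that every affine function $v(x)=v_0+\sum_iv_ix_i$ satisfies
$$\|v_{H^c}\|_\infty\le\frac{\mathbb E_\nu|v|}\eta+\frac{\|v_{H^c}\|_1}{2K}.\tag{5}$$
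Here $H^c=\{1,\dots,m\}\setminus H$.

Start from $H=\emptyset$. For each $i\notin H$, minimize the right side of (5) subject to $v_i=1$. This is a linear program. If all the minima are at least $1$, then (5) holds and we stop.

Otherwise we have $i\notin H$ and $v$ with $v_i=1$, $\mathbb E_\nu|v|<\eta$ and $\|v_{H^c}\|_1<2K$. Replace the linear part of $v$ outside $H\cup\{i\}$ by a combination of at most $N$ of the same coordinates, with $L^2(\nu)$-error at most $2K/\sqrt N=\eta$. This is Maurey's sampling argument (Pisier, 1981): sample $N$ coordinates with probabilities proportional to $|v_k|$, and derandomize by conditional expectations. Add all variables of the resulting function $\tilde v$ to $H$. Repeat at most $J$ times, so that $|H|+1\le d$.

**Step 2: maintain a basis.** For later measurements, let $z_t$ consist of the constant $1$ and the coordinates of $x_t$ in $H$. Maintain a square matrix $A$, initially $W^{-1}$ times the identity, and set $\psi_t=A^{-1}z_t$. Skip if $\|\psi_t\|_\infty>\beta$, and be active otherwise.

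Time is divided into *phases*. A phase ends when the weight skipped during it reaches $2dn/\beta$. At that point, with sums over the measurements skipped in the phase, choose $k$ maximizing $\sum\omega_t|\psi_{t,k}|$. Replace column $k$ of $A$ by
$$\frac1n\sum\omega_t\operatorname{sign}(\psi_{t,k})\,z_t.\tag{6}$$

**Step 3: forecast.** At an active time, consider the following *tests* $h_t(q)$, together with their negatives:
$$\omega_t,\qquad\omega_tx_{t,i},\qquad\omega_t|q-p_t|(q-p_t),\qquad\omega_t\frac{\psi_{t,k}}\beta\mathbf 1\{\text{the current phase is the }l\text{-th}\}.$$
Here $i\le m$, $k\le d$ and $l\le Q$, and missing coordinates of $\psi_t$ are read as $0$. There are $T$ tests, with values in $[-1,1]$. At skipped times all tests are $0$.

Let $\lambda=\sqrt{(\log T)/n}$ and
$$S_h=\sum_{t'<t}(y_{t'}-q_{t'})h_{t'}(q_{t'}),\qquad F(q)=\sum_he^{\lambda S_h}h_t(q).$$
Take $q_t=0$ if $F(0)\le0$. Otherwise take $q_t=1$ if $F(1)\ge0$. In the remaining case take a root of the continuous function $F$ in $(0,1)$.

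## 4 A Lower Bound

Knowing the link cannot improve the dependence on $s$ and $m$ beyond replacing $\log m$ by $\log\frac ms$. The following is a standard application of Fano's inequality.

**Theorem 3.** *There are absolute constants $c',C'>0$ such that the following holds for $m\ge C's$ and $\varepsilon\le\frac1{12}$. Let the $x_t$ be i.i.d. uniform. There is a nondecreasing link with values in $[\frac14,\frac34]$ for which any estimator achieving $\|\hat a-a\|_2\le\varepsilon$ with probability at least $\frac23$, for every $s$-sparse $\theta$, needs*
$$n\ge c'\varepsilon^{-2}s\log\frac ms.$$

## 5 Future Work

The exponent $C$ in Theorem 1 is large, and we have not tested the algorithm empirically. We do not know whether the rate $\varepsilon^{-2}$ of Theorem 3 can be attained in polynomial time. Nor do we know whether $O(s\log m)$ measurements give exact recovery when all influences are of order $1/\sqrt s$.

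Removing either assumption outright leads to well-known hard problems. Without monotonicity, the model includes sparse parity with noise. Without (N), forecasting includes attribute-efficient learning of decision lists (Blum, 1990). A natural next step is to weaken (N) enough to use every step of a cascade with immune nodes.

## 6 Appendix

We use three standard facts.

**Azuma–Hoeffding.** A sum of $n$ martingale differences, each conditionally confined to an interval of length $1$, exceeds $z>0$ with probability at most $e^{-2z^2/n}$.

**Kolmogorov–Rogozin** (Petrov, 1995, Chapter 2). Let $\operatorname{conc}(X,\ell)=\sup_c\mathbb P(c\le X\le c+\ell)$. For independent $X_i$ and $0<\ell_i\le\ell$,
$$\operatorname{conc}\Big(\sum_iX_i,\ell\Big)\le O(\ell)\Big(\sum_i\ell_i^2\big(1-\operatorname{conc}(X_i,\ell_i)\big)\Big)^{-1/2}.$$
Take $X_i=\theta_ix_i$ and $\ell_i=\min(|\theta_i|,\ell)/2$ on the support of $\theta$. Under any $\sigma$-product law this gives
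$$\operatorname{conc}(\theta\cdot x,\ell)\le\frac{C_2\,\ell}{\sqrt{\sigma\sum_i\min(\theta_i^2,\ell^2)}}\tag{7}$$
for an absolute constant $C_2$. We take $C_0\ge C_2^2$.

**Bessel's inequality.** Under a $\sigma$-product law, $\operatorname{Cov}(h,x_i)=\operatorname{Var}(x_i)\,\mathbb E\,\partial_ih$ and $\operatorname{Var}(x_i)\ge\sigma/2$. The centered coordinates are orthogonal, so
$$\sum_i(\mathbb E\,\partial_ih)^2\le\frac2\sigma\,\mathbb Eh^2.\tag{8}$$

### 6.1 Proofs of Section 3

**Proof of Lemma 1.** We first obtain properties 1 and 3 by rescaling $\theta$.

If $\theta$ has at most $K$ nonzero entries, let $S_0$ be its support. Scale $\theta$ so that distinct values of $\theta\cdot x$ differ by more than $1$. Then $g$ is constant on each set $\{\theta\cdot x\in I\}$.

Otherwise, by continuity, scale $\theta$ so that $\sum_i\min(\theta_i^2,1)=K$. The set $S_0=\{i:|\theta_i|\ge1\}$ has at most $K$ elements. By Cauchy–Schwarz, the remaining entries have $\ell_1$-norm at most $\sqrt{Ks}$. By (7), $\mathbb P(\theta\cdot x\in I)\le C_2/\sqrt{\sigma K}\le\gamma$.

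We now reduce the weights on $S_0$. Let $\Gamma=2\sqrt{Ks}+2$. Impose the following constraints on $w\in\mathbb R^{S_0}$, for all $z\in\{0,\pm1\}^{S_0}$:
$$w\cdot z=\theta_{S_0}\cdot z\ \text{ if }|\theta_{S_0}\cdot z|\le\Gamma,\qquad\quad w\cdot z\ge\Gamma\ \text{ if }\theta_{S_0}\cdot z>\Gamma.$$
This polyhedron contains $\theta_{S_0}$. It contains no line, because each coordinate is bounded on at least one side. It therefore has a vertex $w$, and Cramer's rule gives $\|w\|_\infty\le K!\,\Gamma$. Let $\theta'$ be $\theta$ with $\theta_{S_0}$ replaced by $w$. Then $\|\theta'\|_1\le(K+1)!\,\Gamma\le W$, and property 1 is unchanged.

For $x,x'\in\{0,1\}^m$, the coordinates outside $S_0$ contribute at most $\Gamma-2$ in absolute value to $\theta\cdot(x-x')$. Hence $\theta\cdot(x-x')$ and $\theta'\cdot(x-x')$ are either equal, or have the same sign and absolute values at least $2$.

The two vectors thus order the cube in the same way, ties included, so $g$ is a nondecreasing function of $\theta'\cdot x$. Moreover, on any set where $\theta'\cdot x$ varies by at most $1$, so does $\theta\cdot x$. This preserves property 3. ∎

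**Proof of Lemma 2.** *Step 1 ends with (5).* Consider the sets
$$E=\{x:|v^1(x)|<\tfrac12,\dots,|v^J(x)|<\tfrac12\},$$
where the affine functions $v^l$ together involve at most $d$ variables. Require also that there are distinct indices $i_1,\dots,i_J$ such that $v^l$ has coefficient $1$ at $i_l$ and coefficient $0$ at $i_{l+1},\dots,i_J$.

Fix all coordinates other than $i_1,\dots,i_J$. Each successive constraint then permits at most one value of $x_{i_l}$. So $E$ has probability at most $(1-\sigma)^J\le\mu/32$ under every $\sigma$-product law.

There are at most $2^{(d+1)^2}$ threshold functions of $d$ Boolean variables (Muroga, 1971). Hence there are at most $(m+1)^d2^{2J(d+1)^2}$ such sets $E$. By Azuma–Hoeffding and (3), with probability at least $1-\delta/5$, each of them contains $x_t$ for fewer than $\mu n/8$ indices $t$.

Suppose some unit enlarges $H$ a total of $J$ times. Its functions $\tilde v^1,\dots,\tilde v^J$ define such a set $E$, because each new index lies outside the supports of the earlier functions. Since $\mathbb E_\nu|\tilde v^l|\le2\eta$, Markov's inequality gives $\nu(E)\ge1-4\eta J=\frac12$. The weights are at most $1$ and sum to at least $\mu n/4$, so $x_t\in E$ for at least $\mu n/8$ indices. This is a contradiction. Therefore every unit that completes Step 1 satisfies (5). For a unit that never completes it, the lemma is immediate.

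*Part (a).* The update (6) multiplies $\det A$ by $\frac1n\sum\omega_t|\psi_{t,k}|$. Summed over the at most $d$ choices of $k$, these factors total at least $\frac1n\cdot\beta\cdot\frac{2dn}\beta=2d$. So $\det A$ at least doubles.

The determinant starts at no less than $W^{-d}$. It never exceeds $d^{d/2}$, because all entries of $A$ lie in $[-1,1]$. There are therefore at most $Q$ phases, and by (3) the skipped weight is at most
$$\frac{\mu n}4+1+Q\Big(\frac{2dn}\beta+1\Big)=\frac{\mu n}2+Q+1\le\mu n.$$

*Part (b).* The choice of $q_t$ ensures $(y_t-q_t)F(q_t)\le0$. We have $\lambda\le1$, and $e^z\le1+z+z^2$ for $|z|\le1$. So $\sum_he^{\lambda S_h}$ grows by a factor of at most $1+\lambda^2$ per step, and each final $S_h$ is at most $2\sqrt{n\log T}$.

The value $h_t(q_t)$ is determined before $y_t$ is seen. By (M), $\sum_t(g_t-y_t)h_t(q_t)$ is a sum of martingale differences. With probability at least $1-\delta/5$, all $UT$ of these sums are at most $\sqrt{n\Lambda}$. The tests come in opposite pairs, so
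$$\Big|\sum_t(g_t-q_t)h_t(q_t)\Big|\le\Delta\quad\text{for every test of every unit.}\tag{9}$$
This includes (b).

*Part (c).* Expanding $u_t-c$ in the constant and the coordinates, (9) gives the bound $2W\Delta$.

For the other bound, let $B=\|\theta_{H^c}\|_1$. Apply (5) to $v(x)=\theta\cdot x-c$, for which $\mathbb E_\nu|v|\le4D/(\mu n)$. With property 1 of Lemma 1, this gives
$$B\le K\Big(\frac{4D}{\eta\mu n}+\frac B{2K}\Big)+2\sqrt{Ks},\qquad\text{so}\qquad B\le\frac{8K\sqrt s}{\eta\mu}\Big(1+\frac Dn\Big).$$

Let $\phi=(-c,\theta_H)$, and let $A_k$ be the columns of $A$ in the current phase. Then
$$u_t-c=\sum_{i\notin H}\theta_ix_{t,i}+\sum_k(\phi\cdot A_k)\,\psi_{t,k}.$$
An initial column has $|\phi\cdot A_k|\le\|\phi\|_\infty/W\le1$. A column of the form (6) has
$$|\phi\cdot A_k|\le\frac1n\sum_t\omega_t|\phi\cdot z_t|\le\frac Dn+B.$$
Applying (9) to each coordinate and to each pair $(k,l)$, the sum in (c) is at most
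$$\Delta\Big[B+\beta dQ\Big(1+\frac Dn+B\Big)\Big]\le\Delta\,\frac{18\beta dQK\sqrt s}{\eta\mu}\Big(1+\frac Dn\Big).\qquad∎$$

For a finitely supported random variable $Z$, let $\operatorname{dev}(Z)=\min_c\mathbb E|Z-c|$. The minimum is attained at a median, and $\mathbb E|Z-\mathbb EZ|\le2\operatorname{dev}(Z)$. Monotonicity enters Lemma 3 through the following inequality.

**Lemma 4.** *If $Y$ is a nondecreasing function of $Z$, then $\operatorname{Cov}(Y,Z)\ge\operatorname{dev}(Y)\operatorname{dev}(Z)$.*

**Proof.** The events $\{Y>y\}$ and $\{Z>z\}$ are nested. If their probabilities are $r$ and $r'$, the covariance of their indicators is
$$\min(r,r')\,(1-\max(r,r'))\ge\min(r,1-r)\min(r',1-r').$$
Integrate over $y$ and $z$, using $\operatorname{dev}(Z)=\int\min\{\mathbb P(Z>z),\mathbb P(Z\le z)\}\,dz$. ∎

**Proof of Lemma 3.** Consider the intervals $I=[k/2,k/2+1]$ for integers $|k|\le2W+2$. Since $\log W$ is moderate, Lemma 1, Azuma–Hoeffding and (3) show that, with probability at least $1-\delta/5$, all of them satisfy
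$$\sum_t|g_t-\pi_I|\,\mathbf 1\{u_t\in I\}\le2\gamma n.\tag{10}$$
We work on this event and on that of Lemma 2.

*The change in squared error.* Let $\Pi$ be the sum of $\omega_te_t^3$ over all units of the stage and their active times. Apply convexity to (4), together with the identity
$$(g-q)^2=(g-p)^2-(q-p)^2-2(g-q)(q-p).$$
Skipped times have $q=p$, so Lemma 2(b) and (3) give
$$\Phi(p')\le\Phi(p)-\Pi+2bR\Delta\le\Phi(p)-\Pi+\tau n/2.$$
This proves the first claim. For the second, suppose that $\Phi(p)>\xi n$ and $\Pi<\tau n$. We derive a contradiction.

*An inaccurate bin loses little weight.* Since $\sum_t|g_t-p_t|\ge\Phi(p)>\xi n$ and $b\kappa=\xi/2$, some bin satisfies
$$\sum_t\omega^0_t|g_t-p_t|>\frac\xi2\sum_t\omega_t^0+\kappa n.\tag{11}$$
By Lemma 2(a) and Hölder's inequality, the total weight lost along its chain is
$$\sum_{r,t}\omega^r_te^r_t\le R\mu n+(Rn)^{2/3}(\tau n)^{1/3}=2\gamma n=\frac{\kappa n}8.\tag{12}$$

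Fix a unit $r$ of this chain and drop the superscript. Let $M=\sum_t\omega_t$, which is positive by (11) and (12). Means (written with a bar), covariances and $\operatorname{dev}$ now refer to the distribution $\omega_t/M$ on times. Let $c$ be a median of $u$, so that $|c|\le W$. Define the spread
$$D_r=\sum_t\omega_t|u_t-c|=M\operatorname{dev}(u).$$

*The true probabilities vary within the bin.* By (3), $\Delta\le\kappa n/8$. Lemma 2(b) and (12) then give
$$\Big|\sum_t\omega_t(g_t-p_t)\Big|\le\sum_t\omega_te_t+\Delta\le\frac{\kappa n}4.\tag{13}$$
The forecasts with positive weight lie in an interval of length at most $\xi/16$. By (11)–(13),
$$\sum_t\omega_t|g_t-\bar g|\ge\sum_t\omega_t|g_t-p_t|-\frac{\xi M}{16}-M|\bar g-\bar p|\ge\frac{\xi M}4+\frac{\kappa n}2.$$
Therefore
$$M\operatorname{dev}(g)\ge\frac{\xi M}8+\frac{\kappa n}4.\tag{14}$$

*The spread is bounded below.* Choose an interval $I$ in (10) containing $[c-\frac14,c+\frac14]$. The times with $u_t\notin I$ have total weight at most $4D_r$. By (14),
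$$\frac{\kappa n}4\le\sum_t\omega_t|g_t-\pi_I|\le2\gamma n+4D_r,\qquad\text{so}\qquad D_r\ge\frac{\kappa n}{32}.\tag{15}$$

*The spread contracts.* We have $|\bar u-c|\le\operatorname{dev}(u)$. Centering $p$ at the midpoint of its bin gives $|\operatorname{Cov}(p,u)|\le\frac\xi{16}\operatorname{dev}(u)$. By Lemma 4, (13) and (14),
$$\begin{aligned}\sum_t\omega_t(g_t-p_t)(u_t-c)&=M\operatorname{Cov}(g-p,u)+(\bar u-c)\sum_t\omega_t(g_t-p_t)\\&\ge\operatorname{dev}(u)\Big(M\operatorname{dev}(g)-\frac{\xi M}{16}-\frac{\kappa n}4\Big)\ \ge\ \frac\xi{16}D_r.\end{aligned}$$

To bound the same sum from above, use $|g_t-p_t|\le1=e_t$ at skipped times, and $g_t-p_t=(g_t-q_t)+(q_t-p_t)$ at active times. By Lemma 2(c), the sum is at most
$$\sum_t\omega_te_t|u_t-c|+\Delta G\Big(1+\frac{D_r}n\Big).$$
By (15) and (3), the last term is at most $33\Delta GD_r/(\kappa n)\le\xi D_r/32$. Hence $\sum_t\omega_te_t|u_t-c|\ge\xi D_r/32$. Since a median minimizes the absolute deviation,
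$$D_{r+1}\le\sum_t\omega_t(1-e_t)|u_t-c|\le\Big(1-\frac\xi{32}\Big)D_r.$$

Finally, $D_0\le Wn$. The choice of $R$ gives $D_{R-1}<\kappa n/32$, which contradicts (15). ∎

**Proof of Theorem 1.** We first check (3). Since $U$, $d$ and $Q$ are moderate and $s\le m$,
$$\Lambda=O\Big(\log\frac m\delta\cdot\log\frac1{\sigma\varepsilon}\Big).$$
The ratio $G/\sqrt s$ is moderate, so the first term of the minimum in (2) suffices when $C$ is large. The second term suffices as well. Indeed, $K$, $\xi$ and $\kappa$ do not depend on $s$, we have $G\le2W\le\sqrt s\exp((\sigma\varepsilon)^{-O(1)})$, and any fixed power of $\log2s$ is $O(s)$.

Initially $\Phi\le n$. By Lemma 3 and induction, after $k$ stages
$$\Phi\le\max\{n-k\tau n/2,\ \xi n+\tau n/2\}.$$
The final forecasts therefore have $\Phi\le2\xi n$.

Each function $p_t(\cdot)$ is $\mathcal F_{t-1}$-measurable. Let $a'_i=\frac1n\sum_t\mathbb E_t\partial_ip_t$. Two further applications of Azuma–Hoeffding, each failing with probability at most $\delta/5$, give
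$$\frac1n\sum_t\mathbb E_t(p_t-g)^2\le2\xi+\sqrt{\Lambda/n}\le3\xi\le\varepsilon^2,\qquad\|\tilde a-a'\|_\infty\le\zeta.$$
By (8) and Jensen's inequality, $\|a'-a\|_2^2\le6\xi/\sigma=\varepsilon^2/16$.

The thresholded value $\hat a_i$ lies between $0$ and $a_i'$, within $2\zeta$ of $a'_i$. Hence
$$|\hat a_i-a_i|\le|a_i'-a_i|+\min(2\zeta,|a_i'|)\le2|a_i'-a_i|+\min(2\zeta,|a_i|).\tag{16}$$
The vector $a$ is $s$-sparse, and $\zeta\sqrt s\le\varepsilon^2/16$ by (3). So $\|\hat a-a\|_2\le\varepsilon/2+2\zeta\sqrt s\le\varepsilon$.

As for running time, $U$, $J$, $d$ and $Q$ are at most $n$ by (3). Each unit solves $O(mJ)$ linear programs, and (1) needs $2mn$ evaluations of the forecaster. The exponential weights can be computed to $O(\log n)$ significant bits, and all forecasts can be rounded to $O(\log n)$ bits. This adds $O(1)$ to the bound on each $S_h$ and on each stage's change in $\Phi$, which the slack in $\Delta$ and (3) absorbs. The linear programs and matrices then have polynomial bit size. ∎

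**Proof of Theorem 2.** Sparsity was used only in the rescaling step of Lemma 1 and after (16). Let $S$ be the support of $\theta_{\lfloor s\rfloor}$.

For the rescaling, let $L$ be the smallest number $L\ge\gamma$ such that $\sum_{i\in S}\min(\theta_i^2/L^2,1)\le K$. Put $S_0=\{i\in S:|\theta_i|\ge L\}$, so that $|S_0|\le K$, and divide $\theta$ by $L$. The entries outside $S_0$ then have $\ell_1$-norm at most $\sqrt{Ks}+\sqrt s/\gamma\le2\sqrt{Ks}$.

If $L=\gamma$, the rescaled link varies by at most $\gamma$ on any interval of length $1$, which gives property 3. If $L>\gamma$, the sum defining $L$ equals $K$, and (7) gives property 3. The rest of Lemma 1 is unchanged.

For the last step, the Lipschitz condition gives $|a_i|\le|\theta_i|$ for the original $\theta$. Therefore
$$\sum_i\min(2\zeta,|a_i|)^2\le4\zeta^2s+2\zeta\sqrt s\le\varepsilon^2/4,$$
and (16) again yields $\|\hat a-a\|_2\le\varepsilon$. ∎

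**Proof of Proposition 1.** Let $\ell=\rho^{2/5}\ge\rho$. Let $f_\ell$ be the convolution of $f$ with a fixed smooth probability density, rescaled to have support $[-\ell,\ell]$. Then $f_\ell'\ge0$ and $|f_\ell''|=O(\ell^{-2})$. Put $u=\theta\cdot x$ and $g_\ell(x)=f_\ell(u)$. By monotonicity and (7),
$$\mathbb E_t(g-g_\ell)^2\le\mathbb E_t[f(u+\ell)-f(u-\ell)]\le\operatorname{conc}(u,2\ell)=O(\ell/\sqrt\sigma).$$
By (8), the influence vectors of $g$ and $g_\ell$ differ by $O(\sqrt\ell/\sigma)$ in $\ell_2$.

The mean value theorem gives $\partial_ig_\ell(x)=\theta_if'_\ell(u)+O(\theta_i^2/\ell^2)$. With $k=\frac1n\sum_t\mathbb E_tf_\ell'(u)\ge0$, we obtain
$$\|a-k\theta\|_2=O\Big(\frac{\sqrt\ell}\sigma+\frac\rho{\ell^2}\Big)=O\Big(\frac{\rho^{1/5}}\sigma\Big).$$
The claim follows from $\big\|\hat a/\|\hat a\|_2-\theta\big\|_2\le2\|\hat a-k\theta\|_2/\|\hat a\|_2$. ∎

### 6.2 Proof of Theorem 3

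Replacing $s$ by $s-1$ if necessary, assume that $s$ is odd. Take $f(z)=\frac12+3\varepsilon\operatorname{sign}(z-s/2)$ and $\theta=\mathbf 1_S$ with $|S|=s$. Then $a=6\varepsilon\iota\,\mathbf 1_S$, where
$$\iota=2^{-(s-1)}\binom{s-1}{(s-1)/2}\ge\frac1{\sqrt{2s}}.$$

For $m\ge4s$, there is a family $\mathcal S$ of $s$-subsets with pairwise symmetric differences at least $s/2$ and $\log|\mathcal S|=\Omega(s\log\frac ms)$ (Massart, 2007, Lemma 4.10). The corresponding influence vectors are at distance at least $3\varepsilon$ from one another. An estimate within $\varepsilon$ of $a$ therefore identifies $S$.

Under any $S$, one measurement has Kullback–Leibler divergence at most $36\varepsilon^2$ from the law in which $y$ is a fair coin independent of $x$. For $S$ uniform in $\mathcal S$, the mutual information between $S$ and the data is thus at most $36\varepsilon^2n$. Fano's inequality gives
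$$\tfrac23\log|\mathcal S|\le36\varepsilon^2n+\log2,$$
which proves the theorem when $C'$ is large enough. ∎
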